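# Sampled Attacks and Random Step Sizes Make Adversarial Training as Stable as Standard Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) on an adversarial loss can be unstable even when the standard loss is smooth and convex. Xiao et al. (2022) traced this to a term between $\Omega(\epsilon\sqrt T)$ and $\mathcal O(\epsilon T)$ that does not decay with the sample size, and proposed it as an explanation of robust overfitting. We ask whether the learner can remove this term by choosing its attack differently. We show that it can, with one gradient per step: sample the adversarial example from a Gibbs distribution whose temperature is proportional to the step size, and multiply the step size by a uniform random number. The update is then non-expansive in Wasserstein distance. The generalization bound $2L^2\sum_t\alpha_t/n$ of standard training holds for every $\epsilon$, with no concavity assumption on the inner problem. Non-convex and strongly convex analogues follow. Neither modification works alone. The price is a loss of attack strength that is nearly linear in the step size and the input dimension, and we prove that non-expansive updates must pay a price of this order. Finally, we give a convex problem on which every exact attack overfits by a constant, while our method has excess risk $\tilde{\mathcal O}(n^{-1/2})$.

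## 1 Introduction

Adversarial training (Madry et al., 2018) updates a model on worst-case perturbations of its training examples. When it runs for many epochs, its robust test error rises while its robust training error keeps falling (Rice et al., 2020). This is known as robust overfitting.

Algorithmic stability offers an account of the phenomenon. Consider $T$ steps of SGD with step size $\alpha$ on $n$ examples. For a smooth, convex, $L$-Lipschitz loss, replacing one example moves the output by at most $2L\alpha T/n$ in expectation (Hardt et al., 2016). Without smoothness, an additional $L\alpha\sqrt T$ appears (Bassily et al., 2020).

Xiao et al. (2022) placed the adversarial loss between these two cases. Its gradient is Lipschitz up to an additive constant $\eta$, proportional to the attack radius $\epsilon$. They showed that the additional term lies between $\Omega(\eta\alpha\sqrt T)$ and $\mathcal O(\eta\alpha T)$. Their upper bound increases when the attack is sub-optimal, which suggests that the learner should attack as accurately as possible.

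Later, Xiao et al. (2024) removed the additional term by changing the outer optimizer. Their method solves proximal subproblems over the whole dataset, and uses $\mathcal O(n^2)$ gradients to combine optimal stability with optimal excess risk.

We keep SGD and ask a different question: *can a slightly sub-optimal attack make adversarial training as stable as standard training, and how much attack strength must be given up?* Our answer is the update

$$
\theta^+=\theta-2\alpha U\,\nabla_\theta g(\theta,A),\qquad U\sim\mathrm{Unif}[0,1],\qquad \text{density of }A\ \propto\ e^{g(\theta,A)/\tau}.
$$

Here $g$ is the standard loss, $A$ ranges over the attack ball, and $\tau=2\alpha L^2$. A variant with two gradients per step allows $\tau=\alpha\eta^2$. For convex losses and $k$-dimensional inputs, we prove

$$
\text{Excess Risk}\ \le\ \overbrace{\tau k\Lambda}^{\text{additional}}+\overbrace{\frac{L^2\alpha T}{n}+\frac{D^2}{2\alpha T}+\frac23L^2\alpha}^{\text{as in standard training}},\tag{1.1}
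$$

where $\Lambda$ is a logarithmic factor and $D$ is the initial distance to the solution. The additional term of Xiao et al. (2022) is $L\eta\alpha T$. Ours depends on $T$ only through $\Lambda$. The contributions are as follows.

- **Main result.** Adversarial training with one gradient per step attains the stability bound of standard training in the convex case, including the constant. The $\eta$-term also disappears in the non-convex and strongly convex cases.
- **Both modifications are needed.** Exact attacks can have a constant generalization gap even with random step sizes. Sampled attacks with a fixed step size have instability $\Omega(T^{1/4})$ at every temperature.
- **The price is sharp.** In the worst case, every non-expansive update with a bounded number of gradients gives up $\Omega(\alpha\eta^2k)$ in attack strength.
- **Technique.** We integrate by parts in the random step size. This makes the cost of a change in the attack distribution second order, so that the contraction caused by the same change can absorb it.

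Sec. 2 discusses related work and Sec. 3 recalls stability. Sec. 4 introduces the updates and the key lemma. Sec. 5 gives the generalization bounds, and Sec. 6 studies the excess risk. All proofs are in Appendix A.

## 2 Related Work

**Stability of Adversarial Training.** Farnia and Ozdaglar (2021) recovered the standard bounds when the inner problem is strongly concave. Xing et al. (2021) injected noise to keep the trajectory away from non-differentiable points. Cheng et al. (2024) analyzed free adversarial training, and Tian and Mao (2025) gave bounds in terms of the expansiveness of the attack. In private non-smooth optimization, randomized smoothing gives subquadratic algorithms whose cost depends on the number of parameters (Kulkarni et al., 2021). Our bounds do not depend on that number.

**Sampled Attacks.** Smoothing a maximum by log-sum-exp is classical (Nesterov, 2005). Attacks based on sampling, and the associated regularized losses, were studied by Robey et al. (2021), Wang et al. (2024) and Zhang et al. (2026). The argument of Hardt et al. applies to the *exact* gradient of the smoothed loss, which is an integral over the attack ball. Theorem 5.3 shows that its conclusion fails for the usual one-sample estimate.

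**Random Scaling.** Cutkosky et al. (2023) and Zhang and Cutkosky (2024) used randomly scaled steps to turn differences of function values into expected derivatives, in order to prove convergence. We apply this idea to test functions in order to prove stability. Related devices are the continuous relaxation of discrete variables by Rolfe (2017) and the cone geometry of Liero et al. (2018). The dual description of Wasserstein contraction that we use is standard (Ollivier, 2009).

**Overfitting in Convex Optimization.** Feldman (2016), Amir et al. (2021), Schliserman et al. (2024), Livni (2024) and Vansover-Hager et al. (2025) constructed non-smooth convex problems on which learning algorithms overfit. Theorem 5.2 follows their strategy of memorizing the sample and then steering toward a bad empirical minimizer. We carry it out with an adversarial loss of input dimension $\mathcal O(\log n)$.

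## 3 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$. For a loss $h$, write $R_{\mathcal D}(\theta)=\mathbb E_z h(\theta,z)$ and $R_S(\theta)=\frac1n\sum_i h(\theta,z_i)$. A randomized algorithm with output $\hat\theta(S)$ has expected generalization gap

$$\mathcal E_{gen}=\mathbb E[R_{\mathcal D}(\hat\theta(S))-R_S(\hat\theta(S))].$$

Two datasets are *neighbors* if they differ in at most one example.

**Theorem 3.1** (Hardt et al., 2016). *If $\mathbb E h(\hat\theta(S),z)-\mathbb E h(\hat\theta(S'),z)\le\varepsilon_{stab}$ for all neighbors $S,S'$ and all $z$, then $|\mathcal E_{gen}|\le\varepsilon_{stab}$.*

**Wasserstein Distance.** For random vectors $X,X'$, let $\mathcal W(X,X')$ be the minimum of $\mathbb E\|X-X'\|$ over all couplings. By Kantorovich–Rubinstein duality, it equals the supremum of $\mathbb E\phi(X)-\mathbb E\phi(X')$ over 1-Lipschitz $\phi$. If $h$ is $L$-Lipschitz, we may therefore take $\varepsilon_{stab}=L\sup_{S,S'}\mathcal W(\hat\theta(S),\hat\theta(S'))$.

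## 4 Stability of Sampled Attacks

**Adversarial Loss.** An example $z$ consists of an input in $\mathbb R^k$ and a label. Let $B(z)$ be the set of examples with the same label whose input is within $\ell_p$-distance $\epsilon$, where $1\le p\le\infty$. The adversarial loss is

$$h(\theta,z)=\max_{a\in B(z)}g(\theta,a).$$

All risks in this paper refer to this exact maximum. The parameter lies in a closed convex set $\Theta\subseteq\mathbb R^d$, possibly all of $\mathbb R^d$. We write $\Pi$ for the projection onto $\Theta$ and $\theta^0\in\Theta$ for the initial point. Gradients are taken in $\theta$.

**Assumption 4.1.** For all $z$, all $a,a'\in B(z)$, all $\theta\in\Theta$ and all $\theta_1,\theta_2\in\mathbb R^d$,

$$
\begin{aligned}
&\|\nabla g(\theta,a)\|\le L, &&\|\nabla g(\theta_1,a)-\nabla g(\theta_2,a)\|\le\beta\|\theta_1-\theta_2\|,\\
&\|\nabla g(\theta,a)-\nabla g(\theta,a')\|\le L_z\|a-a'\|_p,\quad &&|g(\theta^0,a)-g(\theta^0,a')|\le G\|a-a'\|_p.
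\end{aligned}
$$

The first three conditions are those of Xiao et al. (2022), with the third required only within each ball. The constant $G$ will appear only inside a logarithm. As in their work, we set $\eta=2L_z\epsilon$. It bounds the distance between the gradients at any two points of $B(z)$.

### 4.1 Basic Properties of Gibbs Attacks

**Definition 4.1.** Let $\nu_z$ be the uniform distribution on $B(z)$. The *Gibbs attack* at temperature $\tau>0$ draws $A$ from $\mu_{\theta,z}(da)\propto e^{g(\theta,a)/\tau}\nu_z(da)$. The associated smoothed loss is $h_\tau(\theta,z)=\tau\log\int e^{g(\theta,a)/\tau}\nu_z(da)$.

The following facts are standard.

**Lemma 4.1.** *Under Assumption 4.1:*

1. *$\nabla h_\tau(\theta,z)=\mathbb E\nabla g(\theta,A)$, and $h_\tau$ is convex in $\theta$ if $g$ is.*
2. *$h-\tau k\Lambda(\|\theta-\theta^0\|)\le h_\tau\le\mathbb E g(\theta,A)\le h$, where $\Lambda(r)=1+\log\big(1+\frac{2\epsilon G+\eta r}{\tau k}\big)$.*

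**Algorithms.** Given $\theta$ and $z$, draw $A_1,A_2\sim\mu_{\theta,z}$ and $U\sim\mathrm{Unif}[0,1]$ independently. We consider two update rules, each with its own condition on the temperature:

$$
\begin{aligned}
&\textbf{Rule 1:} &&\theta^+=\Pi\big[\theta-2\alpha U\,\nabla g(\theta,A_1)\big], &&\tau\ge2\alpha L^2;\\
&\textbf{Rule 2:} &&\theta^+=\Pi\big[\theta-\alpha U\,\nabla g(\theta,A_1)-\alpha(1-U)\nabla g(\theta,A_2)\big],\quad &&\tau\ge\alpha\eta^2.
\end{aligned}
$$

Step $t$ produces $\theta^t$ from $\theta^{t-1}$ using the example $z_{i_t}$, a step size $\alpha_t$, and a temperature satisfying the stated condition. The indices are either sampled with replacement or taken cyclically from a random permutation.

**Properties of the Updates.** The next lemma is the main technical result. It is the counterpart of Lemma 4.3 of Xiao et al. (2022), without the additive term $\alpha\eta$.

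**Lemma 4.2.** *Under Assumption 4.1, apply either rule to $\theta_1,\theta_2\in\Theta$ with the same $z,\alpha,\tau$.*

1. *(Expansive.) $\mathcal W(\theta_1^+,\theta_2^+)\le e^{\alpha\beta}\|\theta_1-\theta_2\|$.*
2. *(Non-expansive.) If $g$ is convex in $\theta$ and $\alpha\le1/\beta$, then $\mathcal W(\theta_1^+,\theta_2^+)\le\|\theta_1-\theta_2\|$.*
3. *(Contractive.) If $g$ is $\gamma$-strongly convex in $\theta$ and $\alpha\le1/(2\beta)$, then $\mathcal W(\theta_1^+,\theta_2^+)\le(1-\alpha\gamma/2)\|\theta_1-\theta_2\|$.*

The intuition is as follows. Suppose that the attack densities of two nearby models differ by a small relative amount $\chi$. This difference pulls the models together, reducing their squared distance by about $\alpha\tau\chi^2$. With a fixed step size, the two runs also take entirely different steps with probability about $\chi$. That costs $\alpha^2\eta^2\chi$, which dominates when $\chi$ is small. With a random step size, the runs can be coupled so that they use different attacks only when both steps are very short. The cost falls to order $\alpha^2L^2\chi^2$, and the pull absorbs it.

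**Remark.** Lemma 4.2 holds for any base distribution $\nu_z$ on $B(z)$ that does not depend on $\theta$. If $\nu_z$ is uniform on $M$ candidate perturbations, the attack is a softmax over $M$ loss values, and it loses at most $\tau\log M$ against the best candidate.

## 5 Stability Generalization Bounds

### 5.1 Convex Losses

**Theorem 5.1.** *Under Assumption 4.1, let $g$ be convex in $\theta$. Run either rule for $T$ steps with $\alpha_t\le1/\beta$. Then, for all neighbors $S,S'$,*

$$
\mathcal W(\theta^T(S),\theta^T(S'))\le\frac{2L}{n}\sum_{t=1}^T\alpha_t,\qquad\text{and hence}\qquad|\mathcal E_{gen}|\le\frac{2L^2}{n}\sum_{t=1}^T\alpha_t.
$$

*The same bounds hold for any fixed convex combination of the iterates.*

This is the bound of Hardt et al. (2016) for standard training. It does not depend on $\epsilon$, $L_z$, $k$ or $d$. It also degrades gradually when the sampler is inexact.

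**Corollary 5.1** (Inexact sampling). *In Theorem 5.1, suppose that the attacks are drawn from a distribution on $B(z)$ within total variation distance $\zeta$ of $\mu_{\theta,z}$. Then*

$$|\mathcal E_{gen}|\le 2L\Big(\zeta\eta+\frac Ln\Big)\sum_{t=1}^T\alpha_t.$$

### 5.2 Further Discussion

We first show that a random step size does not rescue exact attacks. The lower bound concerns the generalization gap itself. Write $\bar\theta=\frac1T\sum_{t=0}^{T-1}\theta^t$.

**Theorem 5.2** (Exact attacks). *Let $n$ be sufficiently large, $T=20\lceil2n\log n\rceil$ and $\alpha=T^{-1/2}$. For every $p$ there are a distribution and a convex loss satisfying Assumption 4.1, with*

$$L=3,\quad\beta=2,\quad\eta=16,\quad\epsilon=G=1,\quad k=\mathcal O(\log n),\quad h\ge0,\quad R_{\mathcal D}(\theta^0)\le2/T^2,$$

*for which the following holds. Run SGD with replacement, with any exact attack, and with step sizes either $\alpha$ or $2\alpha U_t$, where the $U_t$ are i.i.d. uniform on $[0,1]$. Then $\mathcal E_{gen}\ge1/250$ for both $\theta^T$ and $\bar\theta$.*

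On the same problem, Theorem 5.1 gives $|\mathcal E_{gen}|=\mathcal O(\sqrt{\log n/n})$. Next, we show that the Gibbs attack needs the random multiplier.

**Theorem 5.3** (Fixed step size). *For all $\alpha,\tau>0$ there is $c>0$ such that the following holds for every $n\ge2$. There are neighbors $S,S'$ and a loss, affine in $\theta$, with $k=1$, $L=2$ and $\eta=3$, for which one pass ($T=n$, in random order) of the update $\theta^+=\theta-\alpha\nabla g(\theta,A)$, $A\sim\mu_{\theta,z}$, satisfies*

$$\mathcal W(\theta^T(S),\theta^T(S'))\ge c\,T^{1/4}.$$

For $\tau\ge8\alpha$, multiplying each of these steps by $2U$ reduces the distance to at most $4\alpha$. Table 1 compares Theorem 5.1 with earlier results.

*Table 1: Bounds on the expected distance between runs on neighboring datasets, for convex losses.*

| | Inner problem | Work per step | Bound |
|---|---|---|---|
| Farnia and Ozdaglar (2021) | strongly concave | exact attack, one gradient | $\mathcal O(L\alpha T/n)$ |
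| Xing et al. (2021), plain SGD | non-concave | exact attack, one gradient | $\mathcal O(L\alpha\sqrt T+L\alpha T/n)$ |
| Xiao et al. (2022) | non-concave | exact attack, one gradient | $\mathcal O(\eta\alpha T+L\alpha T/n)$ |
| Xiao et al. (2024) | non-concave | proximal subproblem on $S$ | $\mathcal O(L\alpha T/n)$ |
| Theorem 5.1, Rule 1 | non-concave | Gibbs attack, one gradient | $2L\alpha T/n$ |

### 5.3 Non-convex and Strongly Convex Losses

**Theorem 5.4.** *Under Assumption 4.1, run either rule for $T$ steps.*

1. *For any step sizes, $|\mathcal E_{gen}|\le\frac{2L^2}{n}\sum_t\alpha_t\exp\big(\beta\sum_{s>t}\alpha_s\big)$. In particular, if $\alpha_t\le1/(\beta t)$, then $|\mathcal E_{gen}|\le 4L^2T/(\beta n)$.*
2. *If $g$ is $\gamma$-strongly convex in $\theta$ and $\alpha_t\le1/(2\beta)$, then $|\mathcal E_{gen}|\le4L^2/(\gamma n)$.*

The corresponding bounds of Xiao et al. (2022) contain terms of order $L\eta T/\beta$ and $L\eta/\gamma$, which do not decay with $n$.

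## 6 Excess Risk Minimization

Stability is useful only if the attack remains strong, so we now bound the robust population risk.

**Theorem 6.1.** *Under Assumption 4.1, let $g$ be convex in $\theta$. Run either rule with replacement, with a fixed $\alpha\le1/\beta$ and a fixed $\tau$. For any $\theta^*\in\Theta$ and $D=\|\theta^0-\theta^*\|$,*

$$
\mathbb E R_{\mathcal D}(\bar\theta)-R_{\mathcal D}(\theta^*)\le\tau k\Lambda(2L\alpha T)+\frac{L^2\alpha T}{n}+\frac{D^2}{2\alpha T}+\frac23L^2\alpha.
$$

Taking $\theta^*=\theta^0$ gives a separation between the two kinds of attack.

**Corollary 6.1.** *On the problem of Theorem 5.2, every exact attack gives $\mathbb ER_{\mathcal D}(\bar\theta)\ge1/250$. With the same $\alpha$ and $T$, either rule at its smallest allowed temperature gives $\mathbb ER_{\mathcal D}(\bar\theta)=\mathcal O(n^{-1/2}\log^{3/2}n)$.*

Thus a weaker attack during training can give a much smaller test loss against the exact attack.

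**Gradient Complexity.** Take Rule 2 with $\tau=\alpha\eta^2$ and $\alpha T=D\sqrt n/L$. The uniform stability and the excess risk are both $\mathcal O(LD/\sqrt n)$ with

$$T=\tilde{\mathcal O}\Big(n+\frac{\eta^2}{L^2}\,nk+\frac{\beta D}{L}\sqrt n\Big).$$

For fixed input dimension this is nearly linear in $n$, compared with $\mathcal O(n^2)$ in Bassily et al. (2020) and Xiao et al. (2024). One-pass SGD also attains this excess risk, but it does not attain this stability.

**The Price of Non-expansiveness.** Could another attack avoid the term $\alpha\eta^2k$? Let $\Theta=\mathbb R^d$. An *$m$-gradient rule* is any update

$$\theta^+=\theta-\alpha\sum_{j=1}^m r_j\nabla g(\theta,A_j),\qquad A_j\in B(z),\quad r_j\ge0,\quad\sum_jr_j\le2,\quad\mathbb E\sum_jr_j=1.$$

The joint law of the attacks and weights may depend arbitrarily on $\theta$, $z$ and the whole function $g$. The *slack* of the rule at $\theta$ is $h(\theta,z)-\mathbb E\sum_jr_jg(\theta,A_j)$.

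**Theorem 6.2** (Lower bound). *For every $m$ there is $k_m$ such that the following holds for all $k\ge k_m$, all $p$ and all $\alpha,\eta>0$. There is a loss, linear in $\theta$ and satisfying Assumption 4.1 with this $\eta$ and with $\theta^0=0$, $G=0$, for which every $m$-gradient rule satisfying $\mathcal W(\theta_1^+,\theta_2^+)\le\|\theta_1-\theta_2\|$ for all $\theta_1,\theta_2$ has slack at least*

$$2^{-21}m^{-4}\,\alpha\eta^2k$$

*at some $\theta$ with $\|\theta\|\le\alpha\eta k$.*

By Lemma 4.1, Rule 2 with $\tau=\alpha\eta^2$ has slack at most $2\alpha\eta^2k$ in this region, so it is optimal there up to a constant. The same is true of Rule 1 when $\eta$ and $L$ have the same order.

## 7 Conclusion

**Limitations and Future Work.** Sampling from a Gibbs distribution, like exact maximization, is hard in general. We count gradients in $\theta$ and treat the attack as an oracle. The gain in complexity is limited to $\eta^2k/L^2\ll n$. Theorem 6.2 concerns non-expansiveness at each step, so an algorithm that is stable for another reason might pay less. The exponent $1/4$ in Theorem 5.3 may not be sharp. We report no experiments.

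We have shown that the additional term in the stability bounds of adversarial training can be removed within SGD, by sampling the attack and randomizing the step size. What remains is a bias proportional to the step size, which grows at most logarithmically with the length of training.

## References

- Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Bassily, R., Feldman, V., Guzmán, C., and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*.
- Cheng, X., Fu, K., and Farnia, F. (2024). Stability and generalization in free adversarial training. *TMLR*.
- Cutkosky, A., Mehta, H., and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Farnia, F. and Ozdaglar, A. (2021). Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*.
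- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.
- Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. *ICML*.
- Kulkarni, J., Lee, Y. T., and Liu, D. (2021). Private non-smooth ERM and SCO in subquadratic steps. *NeurIPS*.
- Liero, M., Mielke, A., and Savaré, G. (2018). Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*
- Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.*
- Ollivier, Y. (2009). Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*
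- Rice, L., Wong, E., and Kolter, Z. (2020). Overfitting in adversarially robust deep learning. *ICML*.
- Robey, A., Chamon, L., Pappas, G., Hassani, H., and Ribeiro, A. (2021). Adversarial robustness with semi-infinite constrained learning. *NeurIPS*.
- Rolfe, J. T. (2017). Discrete variational autoencoders. *ICLR*.
- Schliserman, M., Sherman, U., and Koren, T. (2024). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint.
- Tian, R. and Mao, Y. (2025). Algorithmic stability based generalization bounds for adversarial training. *ICLR*.
- Vansover-Hager, S., Koren, T., and Livni, R. (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
- Wang, J., Gao, R., and Xie, Y. (2024). Regularization for adversarial robust learning. arXiv:2408.09672.
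- Xiao, J., Fan, Y., Sun, R., Wang, J., and Luo, Z.-Q. (2022). Stability analysis and generalization bounds of adversarial training. *NeurIPS*. arXiv:2210.00960.
- Xiao, J., Zhang, J., Luo, Z.-Q., and Ozdaglar, A. (2024). Uniformly stable algorithms for adversarial training and beyond. *ICML*. arXiv:2405.01817.
- Xing, Y., Song, Q., and Cheng, G. (2021). On the algorithmic stability of adversarial training. *NeurIPS*.
- Zhang, A., Zhao, X., and Khastgir, S. (2026). Probabilistic adversarial training. arXiv:2609.39798.
- Zhang, Q. and Cutkosky, A. (2024). Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742.

## A Proofs

### A.1 Proof of Lemma 4.1

The gradient formula follows by differentiating under the integral, and convexity follows from Hölder's inequality. Also, $\mathbb Eg(\theta,A)=h_\tau+\tau\,\mathrm{KL}(\mu_{\theta,z}\|\nu_z)\ge h_\tau$, and clearly $\mathbb Eg(\theta,A)\le h$.

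Integrating the third condition of Assumption 4.1 along $[\theta^0,\theta]$ shows that $g(\theta,\cdot)$ is Lipschitz with constant $G'=G+L_z\|\theta-\theta^0\|$. Let $a^*$ be a maximizer and $\rho\in(0,1]$. The set $(1-\rho)a^*+\rho B(z)\subseteq B(z)$ has $\nu_z$-measure $\rho^k$, and $g\ge h-2\rho\epsilon G'$ on it. Hence

$$h_\tau\ge h-2\rho\epsilon G'-\tau k\log(1/\rho).$$

Take $\rho=\tau k/(\tau k+2\epsilon G')$. ∎

### A.2 Proof of Lemma 4.2

Since $\Pi$ is non-expansive, we may omit it. Let $u=\theta_2-\theta_1$ and $\theta(s)=\theta_1+su$ for $s\in[0,1]$, and let $X_s$ be the update from $\theta(s)$. By duality and mollification, it suffices to bound $F(1)-F(0)$, where $F(s)=\mathbb E\phi(X_s)$, $\phi\in C^1$ and $\|\nabla\phi\|\le1$.

**Step 1: Differentiation.** Suppressing $s$ in the notation, define

$$v(a)=\nabla g(\theta(s),a),\qquad\omega(a)=\partial_sv(a),\qquad\sigma(a)=\frac{\langle v(a)-\mathbb Ev(A_1),u\rangle}{\tau}.$$

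The function $\sigma$ is the $s$-derivative of the log-density of $\mu_{\theta(s),z}$, and it has mean zero. Since $v(a)$ is Lipschitz in $s$, Fubini's theorem shows that for almost every $s$, $\omega(a)$ exists for $\nu_z$-almost every $a$. Write $v_j,\omega_j,\sigma_j$ for the values at $A_j$.

Express $F$ as an integral against the base measure and the law of $U$. Its integrand is Lipschitz in $s$, uniformly in the attacks and in $U$. Hence $F$ is Lipschitz and, for almost every $s$,

$$F'(s)=\mathbb E\langle\nabla\phi(X_s),u-\alpha Q\rangle+\mathbb E\Big[\phi(X_s)\sum_j\sigma_j\Big].$$

The sum runs over the attacks used by the rule. Here $Q=2U\omega_1$ for Rule 1, and $Q=U\omega_1+(1-U)\omega_2$ for Rule 2.

**Step 2: Integration by parts.** Fix the attacks and regard $\phi(X_s)$ as a function $\Phi(U)$. Then

$$\mathbb E_U\Phi(U)=\Phi(0)+\mathbb E_U[(1-U)\Phi'(U)]=\Phi(1)-\mathbb E_U[U\Phi'(U)].$$

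In both rules $\Phi(0)$ does not depend on $A_1$, so $\mathbb E[\sigma_1\Phi(0)]=0$. In Rule 2, $\Phi(1)$ does not depend on $A_2$, so $\mathbb E[\sigma_2\Phi(1)]=0$. Use the first identity for the $\sigma_1$ term and the second for the $\sigma_2$ term. This gives

$$F'(s)=\mathbb E\langle\nabla\phi(X_s),\,u-\alpha Q-\alpha N\rangle,\tag{A.1}$$

where

$$N=\begin{cases}2(1-U)\,\sigma_1v_1&\text{for Rule 1},\\ \big((1-U)\sigma_1-U\sigma_2\big)(v_1-v_2)&\text{for Rule 2}.\end{cases}$$

**Step 3: Moments.** Let $\chi^2=\mathbb E\sigma_1^2$. We have $\mathbb E[\sigma_1\langle v_1,u\rangle]=\tau\chi^2$ and $\langle v_1-v_2,u\rangle=\tau(\sigma_1-\sigma_2)$. By independence, both rules satisfy

$$\mathbb E\langle N,u\rangle=\tau\chi^2,\qquad\mathbb E\langle Q,u\rangle=\mathbb E\langle\omega_1,u\rangle,\qquad\mathbb E\|Q\|^2\le\tfrac43\mathbb E\|\omega_1\|^2.$$

Moreover, $\mathbb E\|N\|^2\le\frac43L^2\chi^2$ for Rule 1 and $\mathbb E\|N\|^2\le\frac23\eta^2\chi^2$ for Rule 2. In either case, the temperature condition gives

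$$3\alpha^2\,\mathbb E\|N\|^2\le2\alpha\tau\chi^2=2\alpha\,\mathbb E\langle N,u\rangle.$$

Combining this with (A.1) and $\|Q+N\|^2\le\frac32\|Q\|^2+3\|N\|^2$, we obtain

$$F'(s)^2\le\mathbb E\|u-\alpha Q-\alpha N\|^2\le\|u\|^2-2\alpha\,\mathbb E\langle\omega_1,u\rangle+2\alpha^2\,\mathbb E\|\omega_1\|^2.\tag{A.2}$$

**Step 4: The three cases.** In general $\|\omega_1\|\le\beta\|u\|$, so the right side of (A.2) is at most $(1+2\alpha\beta+2\alpha^2\beta^2)\|u\|^2\le e^{2\alpha\beta}\|u\|^2$.

If $g$ is convex, co-coercivity of $\nabla g(\cdot,a)$ gives $\|\omega_1\|^2\le\beta\langle\omega_1,u\rangle$. The right side is then at most

$$\|u\|^2-2\alpha(1-\alpha\beta)\,\mathbb E\langle\omega_1,u\rangle.$$

For $\alpha\le1/\beta$ this is at most $\|u\|^2$. Under strong convexity, $\langle\omega_1,u\rangle\ge\gamma\|u\|^2$, so for $\alpha\le1/(2\beta)$ it is at most $(1-\alpha\gamma)\|u\|^2\le(1-\alpha\gamma/2)^2\|u\|^2$.

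Taking square roots and integrating over $s$ proves the three claims. ∎

### A.3 Proofs of Theorem 5.1, Corollary 5.1 and Theorem 5.4

Let $S,S'$ differ at index $i$, and use the same index sequence in both runs. Let $\kappa_t$ be the factor from Lemma 4.2 at step $t$.

An update moves the parameter by at most $\alpha_tL$ in expectation. Hence two updates from the same point, with different examples, are within $\mathcal W$-distance $2\alpha_tL$.

An inexact attack can be coupled with a Gibbs attack so that they differ with probability at most $\zeta$. Their gradients differ by at most $\eta$. The weights are independent of the attacks and have expected sum one. So an inexact update is within $\mathcal W$-distance $\alpha_t\zeta\eta$ of the ideal update.

At each step, couple the two runs optimally given their current states and the index sequence. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Let $\delta_t=\|\theta^t(S)-\theta^t(S')\|$. Under both sampling schemes $\Pr(i_t=i)=1/n$, so the triangle inequality gives

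$$\mathbb E\delta_t\le\kappa_t\,\mathbb E\delta_{t-1}+2\alpha_t\Big(\zeta\eta+\frac Ln\Big).$$

Therefore

$$\mathbb E\delta_T\le2\Big(\zeta\eta+\frac Ln\Big)\sum_{t=1}^T\alpha_t\prod_{s=t+1}^T\kappa_s.\tag{A.3}$$

The loss $h$ is a maximum of $L$-Lipschitz functions, so Theorem 3.1 gives $|\mathcal E_{gen}|\le L\,\mathbb E\delta_T$.

In the convex case $\kappa_t=1$. The same coupling controls all iterates, and hence their convex combinations. This proves Corollary 5.1 and, with $\zeta=0$, Theorem 5.1.

In the non-convex case $\kappa_t=e^{\alpha_t\beta}$. If $\alpha_t\le1/(\beta t)$, the product in (A.3) is at most $T/t$, and the sum is at most $2T/\beta$. In the strongly convex case $\alpha_t=\frac2\gamma(1-\kappa_t)$, and the sum telescopes to at most $2/\gamma$. This proves Theorem 5.4. ∎

### A.4 Proof of Theorem 5.2

In all lower bounds we take $\Theta=\mathbb R^d$, $\theta^0=0$, $\epsilon=1$ and clean inputs equal to $0$. The following lemma lets an attack select one of many functions.

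**Lemma A.1.** *Let $2\le M\le2^k$. There are functions $\psi_1,\dots,\psi_M$ from the unit $\ell_p$-ball of $\mathbb R^k$ to $[0,1]$ such that each attains the value $1$, at most one is nonzero at any point, and all vanish at some point. If $\|v_b\|\le1$ for all $b$, the map $a\mapsto\sum_b\psi_b(a)v_b$ is 4-Lipschitz.*

*Proof.* By a volume comparison, the ball contains $M$ points $a_b$ at mutual distance at least $1/2$. Set $\psi_b(a)=[1-4\|a-a_b\|_p]_+$. If $\psi_b(a)>0$ and $\psi_{b'}(a')>0$ with $b\ne b'$, the triangle inequality gives $\psi_b(a)+\psi_{b'}(a')\le4\|a-a'\|_p$. Since each $\psi_b$ is 4-Lipschitz, this proves both disjointness and the Lipschitz claim. All the functions vanish at the point of $[a_1,a_2]$ at distance $1/4$ from $a_1$. ∎

**Construction.** Let $n_0=\lceil2n\log n\rceil$, so that $T=20n_0$. The label $i$ is uniform on $[2n]$. Choose a prime $q\in[T,2T]$. For $W\subseteq[2n]$, let $\Gamma_W\subset\mathbb F_q^2$ be the graph of the polynomial $\sum_{i\in W}X^{i-1}$. Then $|\Gamma_W|=q$, and $|\Gamma_W\cap\Gamma_{W'}|<2n$ for $W\ne W'$.

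Write $\theta=(x,y)$, where $x\in\mathbb R^{2n}$ and $y$ is indexed by $b\in\mathbb F_q^2$. Take $k=\lceil2\log_2q\rceil$ and the functions $\psi_b$ of Lemma A.1. Put $\lambda=T^{-2}$ and $\xi=\alpha\lambda/(12T^2)$, and define

$$
\begin{aligned}
K_i&=\Big\{y:\ \sum_{b\in\Gamma_W}y_b\le4\alpha n_0\ \text{ for all }W\not\ni i\Big\},\\
Q_W&=\{x:\ 2\xi\le x_i\le1\text{ for }i\in W,\ \ |x_i|\le\xi\text{ for }i\notin W\}.
\end{aligned}
$$

The boxes $Q_W$ are compact and disjoint. Choose smooth, compactly supported functions $F_b:\mathbb R^{2n}\to[0,1]$ with $F_b=\mathbf 1\{b\in\Gamma_W\}$ on each $Q_W$. The function $\sqrt{1+\|x\|^2}$ has a positive definite Hessian everywhere. So there is $C>0$ such that $C\sqrt{1+\|x\|^2}+F_b(x)$ is convex for every $b$.

Let $H(r)=r^2/2$ for $r\le1$ and $H(r)=r-1/2$ otherwise. For label $i$ and perturbation $a$, define

$$
g=\lambda\Big(\sqrt{1+x_i^2}-x_i\Big)+\kappa C\sqrt{1+\|x\|^2}+H(\operatorname{dist}(y,K_i))+\sum_b\psi_b(a)\big(\kappa F_b(x)-y_b\big).
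$$

Choose $\kappa>0$ so small that $\kappa(C+1)\le\lambda$, and that the terms containing $\kappa$ have gradient norms summing to at most $\xi/(2\alpha T)$ and Hessian norms summing to at most $1/2$.

The term $H(\operatorname{dist}(y,K_i))$ is the Moreau envelope of the distance to a convex set. It is therefore convex, 1-Lipschitz and 1-smooth. It follows that $g$ is convex with $L=3$ and $\beta=2$. Lemma A.1 gives $L_z=8$ and $G=1$. Choosing $a$ where all $\psi_b$ vanish shows that $h\ge H(\operatorname{dist}(y,K_i))\ge0$. Also, $h(0,z)\le2\lambda$.

**A likely event.** Write the step sizes as $\alpha r_t$, where $r_t=1$ or $r_t=2U_t$. Let $E$ be the event that:

- every training example is used in the first $n_0$ steps;
- $r_t\ge T^{-2}$ for all $t$;
- $\sum_{t>n_0}r_t(T-t)/T\ge8n_0$.

The first two conditions fail with probabilities at most $1/n$ and $1/(2T)$. For large $n$, the sum in the third has mean at least $9n_0$ and variance at most $T/3$. Hence $\Pr(E^c)=\mathcal O(1/n)$.

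**The trajectory on $E$.** Let $V$ be the set of labels in $S$. Over the whole run, the $\kappa$-terms move each coordinate of $x$ by at most $\xi$. The $\lambda$-term increases only the coordinate of the current label, by at most $4\alpha\lambda$ per step. Thus $|x_i|\le1$ throughout. Consequently, each use of label $i$ contributes at least $\alpha r_t\lambda/4\ge3\xi$ to $x_i$. It follows that $x^t\in Q_V$ for all $t\ge n_0$.

We claim that $y^t\ge0$ and $y^t\in K_i$ for all $i\in V$ and all $t$. Suppose this holds before step $t$. Then the $H$-term has zero gradient, and the step increases at most one coordinate of $y$, by at most $2\alpha$.

Now let $t>n_0$. Some $b\in\Gamma_V$ still has $y_b=0$, because $t-1<q$. So the maximum over $a$ of the last term of $g$ is $\kappa$. It is attained only when $\psi_b(a)=1$ for some $b\in\Gamma_V$ with $y_b=0$. Every exact attack therefore changes one zero coordinate in $\Gamma_V$ to $\alpha r_t>0$.

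Whether or not $t>n_0$, every $W\ne V$ thus satisfies

$$\sum_{b\in\Gamma_W}y_b^t\le2\alpha n_0+2\alpha|\Gamma_W\cap\Gamma_V|\le4\alpha n_0.$$

If $i\in V$, every $W\not\ni i$ differs from $V$. This proves the claim.

**The gap.** Let $(x,y)$ be either $\theta^T$ or $\bar\theta$. On $E$, the claim shows that its empirical risk is at most $\lambda(3+\sqrt{1+2n})=o(1)$. On the other hand, $\sum_{b\in\Gamma_V}y_b\ge8\alpha n_0$. For every $i\notin V$, the constraint with $W=V$ gives

$$\operatorname{dist}(y,K_i)\ge\frac{4\alpha n_0}{\sqrt q}\ge\frac1{5\sqrt2}.$$

So $h\ge1/100$ on at least half of the labels, and the population risk is at least $1/200$.

On $E^c$, both risks lie in $[0,2\lambda+2L^2\alpha T]$, so this event contributes $\mathcal O(\sqrt T/n)=o(1)$. Hence $\mathcal E_{gen}\ge1/200-o(1)$. ∎

### A.5 Proof of Theorem 5.3

Let $\theta=(x,y)\in\mathbb R\times\mathbb R^{n-1}$, $a\in[-1,1]$ and $b=1/\lceil\sqrt T\rceil$. The two datasets share $n-1$ examples with losses

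$$g_j(\theta,a)=a(bx+y_j)+K|a|,\qquad j=1,\dots,n-1.$$

The remaining, special example has loss $-x$ in $S$ and loss $x$ in $S'$. Assumption 4.1 holds with $L=2$, $\eta=3$ and $G=K$.

We have $y_j=0$ when example $j$ is used. As $K\to\infty$, the Gibbs attack converges in law, uniformly for bounded $x$, to a sign $s_j$ with mean $\tanh(bx/\tau)$. The iterates stay in a compact set that does not depend on $K$. It therefore suffices to prove the bound for the limiting chain, and then take $K$ large. A shared step of this chain is

$$x\leftarrow x-\alpha bs_j,\qquad y_j\leftarrow-\alpha s_j.$$

Let $J=\sum_js_j$, and use primes for the run on $S'$. Then $x^T=\alpha-\alpha bJ$ and $x'^T=-\alpha-\alpha bJ'$. The constants $c_0,c_1>0$ below depend only on $\alpha$ and $\tau$.

**Second moments.** Since $x\tanh(bx/\tau)\ge0$, each shared step increases $\mathbb Ex^2$ by at most $\alpha^2b^2\le\alpha^2/T$. The special step increases $(\mathbb Ex^2)^{1/2}$ by at most $\alpha$. Conditioning on the permutation, we obtain $\mathbb E(x^T)^2\le5\alpha^2$. Hence $\mathbb EJ^2=\mathcal O(T)$, and likewise $\mathbb EJ'^2=\mathcal O(T)$.

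**Means.** Use the same permutation in both runs, and generate their signs from the same uniform variables. The difference $\Delta=x-x'$ is zero before the special step and equals $2\alpha$ just after it. Each later step either preserves $\Delta$ or decreases it by $2\alpha b$, and preserves it if $\Delta=0$. Since $1/b$ is an integer, $\Delta$ stays non-negative.

Throughout the run $|bx|,|bx'|\le2\alpha$, and $\tanh'$ is bounded below on $[-2\alpha/\tau,2\alpha/\tau]$. As $b^2\ge1/(4T)$, each later step multiplies $\mathbb E\Delta$ by at most $1-c_0/T$, where we may take $c_0\le1$. With probability at least $1/3$, there are at least $T/2$ such steps. Since the final difference is $2\alpha-\alpha b(J-J')$, we conclude that $\mathbb EJ-\mathbb EJ'\ge c_1\sqrt T$.

**Arbitrary couplings.** The variables $J,J'$ are functions of the outputs, and the estimates above concern only their marginal laws. Under any coupling, $Z=J-J'$ satisfies

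$$\|y-y'\|^2=4\alpha^2\,\#\{j:s_j\ne s_j'\}\ge2\alpha^2|Z|.$$

By Hölder's inequality, $\mathbb E|Z|^{1/2}\ge(\mathbb E|Z|)^{3/2}/(\mathbb EZ^2)^{1/2}=\Omega(T^{1/4})$. ∎

### A.6 Proof of Theorem 6.1

Let $R_{S,\tau}(\theta)=\frac1n\sum_ih_\tau(\theta,z_i)$. By Lemma 4.1, this function is convex, and the update direction of either rule is an unbiased estimate of its gradient. The second moment of that direction is at most $\frac43L^2$. Hence

$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le\mathbb E\|\theta^t-\theta^*\|^2-2\alpha\,\mathbb E[R_{S,\tau}(\theta^t)-R_{S,\tau}(\theta^*)]+\tfrac43\alpha^2L^2.$$

Sum over $t$. Since $\|\theta^t-\theta^0\|\le2L\alpha T$, Lemma 4.1 and Jensen's inequality give

$$\mathbb ER_S(\bar\theta)-R_{\mathcal D}(\theta^*)\le\frac{D^2}{2\alpha T}+\frac23L^2\alpha+\tau k\Lambda(2L\alpha T).$$

By (A.3), the generalization gap of $\bar\theta$ is at most $\frac LT\sum_{t<T}\frac{2L\alpha t}{n}\le\frac{L^2\alpha T}{n}$. Adding the two bounds completes the proof. ∎

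### A.7 Proof of Theorem 6.2

We show that an accurate attack must often change between neighboring vertices of a cube, while a non-expansive one cannot. Let $x$ be uniform on $\{\pm1\}^k$, and let $x^i$ be $x$ with coordinate $i$ flipped. For a real function $f$ on the cube, put

$$I(f)=\frac1k\sum_i\mathbb E\big(f(x)-f(x^i)\big)^2.$$

**Lemma A.2.** *For $c\in\{\pm1\}^k$ and $\gamma_c(x)=\langle c,x\rangle/k$, we have $\mathbb E[f^2\gamma_c^2]\le I(f)+\frac3k\mathbb Ef^2$.*

*Proof.* By symmetry, take $c=(1,\dots,1)$. Let $Y=\sum_ix_i$ and $Y_i=Y-x_i$. Then $Y^2=k+\sum_ix_iY_i$ and $\sum_iY_i^2\le k(Y^2+1)$. Since $Y_i$ does not depend on $x_i$,

$$\mathbb E[x_iY_if^2]=\tfrac12\mathbb E\big[x_iY_i(f(x)^2-f(x^i)^2)\big]\le\big(\mathbb E(f(x)-f(x^i))^2\big)^{1/2}\big(\mathbb E[Y_i^2f^2]\big)^{1/2}.$$

Write $M=\mathbb E[f^2Y^2]$. Summing over $i$ and applying Cauchy–Schwarz gives

$$M\le k\,\mathbb Ef^2+k\sqrt{I(f)(M+\mathbb Ef^2)}\le k\,\mathbb Ef^2+\tfrac12k^2I(f)+\tfrac12(M+\mathbb Ef^2).$$

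Thus $M\le k^2I(f)+3k\,\mathbb Ef^2$. ∎

**Construction.** Put $\kappa=1/(4m)$, $t=\kappa^3/64$ and $\eta_0=\eta/8$. Let $\mathcal C\subset\{\pm1\}^k$ be a maximal set such that $|\langle c,c'\rangle|\le\kappa k$ for distinct $c,c'\in\mathcal C$. By maximality, $\max_{c\in\mathcal C}|\gamma_c(x)|\ge\kappa$ for every $x$. Using Lemma A.1, define

$$g(\theta,a)=\frac{\eta_0}{\sqrt k}\sum_{b\in\mathcal C\cup(-\mathcal C)}\psi_b(a)\langle b,\theta\rangle,\qquad\theta\in\mathbb R^k.$$

Assumption 4.1 holds with $L_z=4\eta_0$, so $2L_z\epsilon=\eta$.

Every $m$-gradient rule has the form $\theta^+=\theta-\alpha v$, where $v=\frac{\eta_0}{\sqrt k}\sum_{c\in\mathcal C}\rho_c\,c$. The random vector $\rho$ has at most $m$ nonzero entries, and $\|\rho\|_1\le2$. In particular, $\|v\|\le2\eta_0$ and $\|v\|_\infty\le2\eta_0/\sqrt k$. For two such vectors, Gershgorin's theorem gives

$$\|v-v'\|^2\ge(1-2m\kappa)\,\eta_0^2\|\rho-\rho'\|^2=\tfrac12\eta_0^2\|\rho-\rho'\|^2.\tag{A.4}$$

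Thus $v$ determines $\rho$.

Consider the points $\theta_x=t\alpha\eta_0\sqrt k\,x$. They satisfy $\|\theta_x\|=t\alpha\eta_0k\le\alpha\eta k$ and $h(\theta_x)\ge\kappa t\alpha\eta_0^2k$. Suppose, for a contradiction, that a non-expansive rule has slack at most

$$\tfrac12\kappa t\alpha\eta_0^2k=2^{-21}m^{-4}\alpha\eta^2k$$

at all these points.

For each $x$ and $i$, optimally couple the updates from $\theta_x$ and $\theta_{x^i}$. Let $v,v'$ be their directions, and put $w=v-v'$ and $u=\theta_x-\theta_{x^i}$. Let $\Xi$ be the average of $\mathbb E\|w\|^2$ over $x$ and $i$.

**Accuracy makes $\Xi$ large.** Since $g$ is linear,

$$\sum_jr_jg(\theta_x,A_j)=\langle v,\theta_x\rangle=t\alpha\eta_0^2k\sum_c\rho_c\gamma_c(x).$$

The slack assumption therefore gives $\mathbb E[\sum_c\rho_c\gamma_c(x)\mid x]\ge\kappa/2$. Let $f_c(x)=\mathbb E[\rho_c^2\mid x]^{1/2}$. By sparsity and Cauchy–Schwarz,

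$$\sum_cf_c(x)^2\gamma_c(x)^2\ge\frac{\kappa^2}{4m}=\kappa^3.$$

Also $\sum_cf_c(x)^2\le4$. Summing Lemma A.2 over $c$ yields $\sum_cI(f_c)\ge\kappa^3-12/k$. Under the coupling for $(x,i)$, the triangle inequality in $L^2$ gives $(f_c(x)-f_c(x^i))^2\le\mathbb E(\rho_c-\rho_c')^2$. By (A.4),

$$\Xi\ge\eta_0^2\Big(\frac{\kappa^3}{2}-\frac6k\Big).\tag{A.5}$$

**Non-expansiveness makes $\Xi$ small.** Fix $(x,i)$ and let $Z=\|u-\alpha w\|$, so that $\mathbb EZ\le\|u\|$. The vector $u$ is parallel to the $i$-th axis and has length $2t\alpha\eta_0\sqrt k$. Hence

$$\big|Z-\|u\|\big|\le\frac{|Z^2-\|u\|^2|}{\|u\|}\le2\alpha|w_i|+\frac{\alpha^2\|w\|^2}{\|u\|}\le\frac{16\alpha\eta_0}{t\sqrt k}.$$

It follows that

$$\alpha^2\mathbb E\|w\|^2-2\alpha\mathbb E\langle w,u\rangle=\mathbb EZ^2-\|u\|^2\le\mathbb E(Z-\|u\|)^2\le\frac{256\alpha^2\eta_0^2}{t^2k}.$$

Now average over $x$ and $i$. By the symmetry $x\leftrightarrow x^i$, the average of $\mathbb E\langle w,u\rangle$ equals $\frac4k\mathbb E\langle v,\theta_x\rangle\le8t\alpha\eta_0^2$. Since $16t=\kappa^3/4$,

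$$\Xi\le\eta_0^2\Big(\frac{\kappa^3}{4}+\frac{256}{t^2k}\Big).$$

This contradicts (A.5) once $k$ exceeds a constant depending only on $m$. ∎
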